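# Optimal Regularity Constants for Optimal Transport PAC-Bayes Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian bounds based on optimal transport (OT) multiply the distance between posterior and prior by a regularity constant, the Lipschitz constant of the squared generalization gap with respect to the transport cost. This constant has so far been bounded from above, one example at a time. We determine its optimal value, up to a universal factor, for Lipschitz losses on every compact hypothesis space, for every symmetric cost and every sample size. For linear regression we determine it loss by loss and in every dimension. There the best concave cost is the derivative of the loss, linearized below an explicit scale.

## 1 Introduction

A generalization bound is useful only if its complexity term shrinks as the sample grows. In classical PAC-Bayes theory this is built in, because the Kullback–Leibler divergence is divided by the sample size $n$. Beck, Ochs and Fadili (2026) replace this divergence by an OT distance with an arbitrary cost, and the factor $1/n$ by a regularity constant $C_n$. They obtain $C_n=O(1/n)$ for concave costs in least-squares regression. For Wasserstein-$p$ distances in dimension $k$, they obtain $C_n=O(\sqrt{k\ln n/n})$.

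These upper bounds do not tell us whether the slower rate is necessary, which costs allow the rate $1/n$, or when concavity helps. We answer these questions with matching lower bounds.

Our contributions are the following.

- We give a formula for the optimal regularity constant of any symmetric cost, over Lipschitz or Hölder losses on any compact space (Theorem 2.2). A variant covers OT bounds proved without regularity (Proposition 2.3).
- For regression with a loss whose derivative $\psi$ is concave on $(0,\infty)$, we determine the constant for each concave cost $\phi$ (Theorem 3.1). A dimension-free rate $1/n$ holds exactly when $\phi$ dominates a multiple of $\psi$.
- For Lipschitz losses on a ball, the rate $1/n$ holds exactly for costs dominating a multiple of $r\sqrt{\ln(e/r)}$. For Wasserstein-$p$ distances, the worst-case rate is $\sqrt{k/n}$ (Corollaries 3.2 and 3.3).

### 1.1 Related Work

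Amit et al. (2022) introduced the regularity condition for the Wasserstein-1 distance. They verified it for finite classes and for least squares, and left the general evaluation of the constant open. Viallard et al. (2024) use the same condition in their interpolated bounds. Haddouche and Guedj (2023) relax it by an additive term.

The functional in our formula is a truncated version of the minorizing metric of Kwapień and Rosiński (2004), and our upper bound follows the method of Garsia, Rodemich and Rumsey (1970). Related chaining bounds appear in Audibert and Bousquet (2007) and Xu (2026). The closest earlier lower bound is the converse of Kwapień and Rosiński, extended by Bednorz (2007). It states that a modulus of continuity valid for *all* processes with subgaussian increments dominates a minorizing metric. The processes witnessing it need not be averages of $n$ independent Lipschitz functions, so it gives no lower bound for generalization gaps. It also does not concern squares, for which an increment and a value must be large at the same point.

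For derivatives, Tian and Royset (2026) give a Lipschitz loss on an interval whose gap does not vanish in Lipschitz seminorm. Foster, Sekhari and Sridharan (2018) prove dimension-free uniform convergence of gradients for smooth losses and a dimension-dependent lower bound for a ReLU. The proof of Theorem 3.1 gives the sharp rate across the range between smooth and kinked losses.

Our main lower bound uses the ultrametric skeletons of Mendel and Naor (2013). They combine skeletons with a fixed-point argument, credited to Ball and Bednorz, to rederive the majorizing measure theorem of Talagrand (1987). We adapt this scheme to pairs of hypotheses and add a second-moment argument on a tree, in the spirit of Lyons (1992).

### 1.2 Preliminaries and Notation

A learning problem consists of the law of a data point $Z$ and a measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. For an i.i.d. sample, the generalization gap is
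$$\Delta(h)=\mathbb E\,\ell(h,Z)-\frac1n\sum_{i=1}^n\ell(h,Z_i).$$
We write $Q[f]=\int f\,dQ$ and $\mathrm{OT}_c(Q,P)=\inf_\pi\pi[c]$, the infimum being over couplings. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. The regularity condition is
$$\Delta(h)^2-\Delta(h')^2\le C\,c(h,h')\qquad\text{for all }h,h'\in\mathcal H.\tag{1}$$

**Theorem 1.1** (Beck et al., 2026, Theorem 2.2, in the form used in their applications). Let $n\ge2$, and suppose (1) holds with probability at least $1-\delta$. For each prior $P$, with probability at least $1-2\delta$, all posteriors $Q$ with $c\in L^1(P\otimes Q)$ satisfy
$$Q[\Delta]\le\sqrt{C\,\mathrm{OT}_c(Q,P)+\frac{\ln(n/\delta)}{2(n-1)}}.$$

We also use the following result. Throughout, $B(h,s)$ is a closed ball.

**Theorem 1.2** (Mendel and Naor, 2013, Theorem 1.1 with $\varepsilon=1/2$). There is a universal $A\ge2$ with the following property. For each finite metric space $(T,d)$ and probability measure $\mu$ on $T$, there are a subset $S$, an ultrametric $u$ on $S$ with $d\le u\le Ad$, and a probability measure $\nu$ on $S$ such that
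$$\nu(B(h,s))\le\mu(B(h,As))^{1/2}\qquad(h\in T,\ s\ge0).$$

## 2 Main Result: The Optimal Regularity Constant

We first define the best constant that can be inserted in Theorem 1.1.

**Definition 2.1.** For a family $\mathfrak L$ of learning problems, $C^\star_{n,\delta}(\mathfrak L,c)$ is the infimum of all $C\ge0$ such that every problem in $\mathfrak L$ satisfies (1) with probability at least $1-\delta$.

Lower bounds on $C^\star_{n,\delta}$ also apply when (1) is required almost surely.

Let $\mathcal H$ be compact and metrizable, and let $d\le1$ be a continuous pseudometric on it. Let $\mathfrak L_d$ be the family of problems with $|\ell(h,z)-\ell(h',z)|\le d(h,h')$ for all $h,h',z$. For a probability measure $\mu$ on $\mathcal H$, set
$$\kappa_\mu(h,s)=\min\left\{1,\sqrt{\frac1n\ln\frac1{\delta\,\mu(B(h,s))}}\right\},\qquad \tau_\mu(h,r)=\int_0^r\kappa_\mu(h,s)\,ds.$$

**Theorem 2.2.** For every symmetric cost $c:\mathcal H^2\to[0,\infty)$, every $n\ge1$ and every $\delta\in(0,1/2]$,
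$$C^\star_{n,\delta}(\mathfrak L_d,c)\ \asymp\ \Gamma:=\inf_\mu\ \sup_{h,h':\,d(h,h')>0}\frac{\tau_\mu(h,1)\,\tau_\mu\big(h,d(h,h')\big)}{c(h,h')}.$$
Here a positive number divided by zero is $\infty$, and an empty supremum is $0$.

The proof is in Supplementary Material A. The first factor in the numerator measures the size of the gap at $h$, and the second measures its increment between $h$ and $h'$.

The theorem classifies all symmetric costs that satisfy (1) over $\mathfrak L_d$. Up to a constant, $Cc$ must dominate the numerator for a single measure $\mu$, and this is also sufficient. Thus every such cost contains an implicit prior $\mu$, and it must charge more for transport in regions to which $\mu$ gives little mass.

Condition (1) is equivalent to $Q[\Delta^2]\le P[\Delta^2]+C\,\mathrm{OT}_c(Q,P)$ for all pairs $Q,P$, including sample-dependent $P$. A PAC-Bayesian bound only needs one prior at a time. The next result measures the difference. In it, additive terms such as the one in Theorem 1.1 are included in the cost.

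**Proposition 2.3.** Let $c$ be continuous and positive, and let $\delta\le1/5$. Consider the infimum of all $C$ such that, for each problem in $\mathfrak L_d$ and each prior $P$,
$$\mathbb P\Big(Q[\Delta]\le\sqrt{C\,\mathrm{OT}_c(Q,P)}\ \text{ for all }Q\Big)\ge1-\delta.$$
Up to a universal factor, this infimum equals
$$\Gamma^\circ:=\sup_{h'}\ \inf_\mu\ \sup_h\frac{\tau_\mu(h,1)^2}{c(h,h')}.$$

The proof is in Supplementary Material B. Without regularity, the implicit prior may depend on the point $h'$ from which mass is moved.

## 3 Cases of Explicit Optimal Constants

### 3.1 Concave Costs for Linear Regression

Linear regression has more structure than a general Lipschitz problem and needs a separate argument. Let $\mathcal H$ be the Euclidean unit ball in $\mathbb R^k$. Let $\psi:(0,\infty)\to(0,\infty)$ be non-decreasing and concave, with $\psi(2)\le1/2$. Put
$$\rho(a)=\int_0^{|a|}\psi(s)\,ds,\qquad \ell(w,(x,y))=\rho(\langle w,x\rangle-y).$$
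After scaling, this covers the squared, absolute, Huber and log-cosh losses, and $|a|^q$ for $1\le q\le2$. Let $\mathfrak L_\psi$ consist of this one loss together with all data laws satisfying $\|X\|\le1$ and $|Y|\le1$.

**Theorem 3.1.** Let $\phi$ be non-decreasing and concave, with $\phi(0)=0$ and $\phi(r)>0$ for $r>0$. Set $c(w,v)=\phi(\|w-v\|)$ and
$$t=\frac1{\sqrt{\min\{k,n\}}},\qquad\Theta=\max_{t\le r\le1}\frac{\psi(r)}{\phi(r)}.$$
For all $k,n\ge1$ and $\delta\le1/2$,
$$\frac{\psi(1)\,\Theta}{n}\ \lesssim\ C^\star_{n,\delta}(\mathfrak L_\psi,c)\ \lesssim\ \frac{\psi(1)\,\Theta}{n}\ln\frac1\delta.$$

The proof is in Supplementary Material C. For fixed $\delta$, it has three consequences.

- **The best cost.** Up to constants, the product $C^\star_{n,\delta}\phi(r)$ is minimized at all distances simultaneously by $\phi(r)=\min\{\psi(r),\,r\psi(t)/t\}$.
- **Squared loss.** The factor $1/(n\phi(2))$ in Beck et al. (2026, Theorem 3.2) is sharp. No concave cost improves on Wasserstein-1 by more than a constant.
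- **Power losses.** For $\rho(a)\propto|a|^q$ and $\phi(r)=r^\alpha$, the optimal constant has order
$$n^{-1}\min\{k,n\}^{(\alpha+1-q)_+/2}.$$
 The rate $1/n$ is therefore dimension-free exactly when $\alpha\le q-1$. As $q$ decreases from $2$ to $1$, the critical distance passes from Wasserstein-1 to total variation.

The proof also shows that the worst-case Lipschitz constant of $\Delta$ has order $\psi(t)/(t\sqrt n)$. In contrast, $\sup|\Delta|=O(n^{-1/2})$ in every dimension. The dimension enters only through the comparison of nearby hypotheses that (1) demands.

### 3.2 Lipschitz Losses on a Ball

Write
$$\varepsilon(r)=\min\left\{1,\sqrt{\frac{k\ln(e/r)+\ln(1/\delta)}n}\right\}.$$

**Corollary 3.2.** Let $\mathcal H$ be the unit ball of a norm on $\mathbb R^k$, and let $d(h,h')=\|h-h'\|/2$.

(a) For $\delta\le1/2$ and every non-decreasing $\phi\ge0$ that is positive on $(0,1]$,
$$C^\star_{n,\delta}(\mathfrak L_d,\phi\circ d)\asymp\varepsilon(1)\sup_{0<r\le1}\frac{r\,\varepsilon(r)}{\phi(r)}.$$

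(b) Let $\delta\le1/5$. For each problem in $\mathfrak L_d$ and each prior $P$, with probability at least $1-\delta$, all $Q$ satisfy
$$Q[\Delta]\lesssim\sqrt{\frac{k\,W_2(Q,P)^2+\ln(1/\delta)}n}.$$

The proof is in Supplementary Material D. By (a), for fixed $k$ and $\delta$, the rate $1/n$ holds exactly when $\phi$ dominates a multiple of $r\sqrt{\ln(e/r)}$.

For fixed $\delta$ and $k\le n$, total variation and each power $r^\alpha$ with $\alpha<1$ give order $k/n$. The concave costs $r$, $\ln(1+r)$ and $1-e^{-r}$ give only $\sqrt{k/n}$. The cost $r^2$ has an infinite regularity constant, although by (b) it yields a valid bound.

### 3.3 Wasserstein-$p$ Distances

Let $(\mathcal H,d_0)$ be a compact metric space and $p\ge1$. A loss with values in $[0,1]$ is $p$-Hölder with constant one exactly when it is Lipschitz for
$$d(h,h')=\min\Big\{1,\ \inf\sum_i d_0(h_{i-1},h_i)^p\Big\},\tag{2}$$
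where the infimum is over finite chains from $h$ to $h'$. Theorem 2.2 therefore covers these losses. For $p>1$, the pseudometric (2) vanishes along rectifiable curves, so the question is nontrivial only on sets such as discrete or fractal ones.

**Corollary 3.3.** Let $d_0$ be the Euclidean distance and $\delta\le1/2$. Every compact $\mathcal H\subset\mathbb R^k$ of diameter at most one satisfies $C^\star_{n,\delta}(\mathfrak L_d,d_0^p)\lesssim\varepsilon(1)$. For each $k$, one such set satisfies $C^\star_{n,\delta}(\mathfrak L_d,d_0^p)\gtrsim16^{-p}\varepsilon(1)$ for all $n,\delta,p$.

The proof is in Supplementary Material D. The factor $\sqrt{\ln n}$ in the regularity constant of Beck et al. (2026, Theorem F.2) can thus be removed, and the remaining rate $\sqrt{k/n}$ cannot be improved.

## 4 Conclusion

We determined the optimal regularity constant in two settings. When only a Lipschitz or Hölder condition is known, it is a product of two truncated majorizing-measure integrals, divided by the cost. For linear regression, it is a ratio between the derivative of the loss and the cost.

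The universal constants are large, and Theorem 2.2 assumes a symmetric cost. Theorem 3.1 leaves a factor $\ln(1/\delta)$ between its two bounds.

# Supplementary Materials

## A Proof of Theorem 2.2

We drop the subscript $\mu$ when it is clear.

### A.1 Upper bound

**Lemma A.1.** Fix $\mu$, a problem in $\mathfrak L_d$ and $\delta\le1/2$. With probability at least $1-\delta$, all $h,h'$ satisfy, with $r=d(h,h')$,
$$|\Delta(h)|\le40\,\tau(h,1),\qquad|\Delta(h)-\Delta(h')|\le45\big(\tau(h,r)+\tau(h',r)\big).$$

*Proof.* Put $W(x,y)=(\Delta(x)-\Delta(y))/d(x,y)$, with $0/0=0$. Then $|W|\le2$. Hoeffding's inequality gives $\mathbb P(|W(x,y)|>s)\le2e^{-ns^2/2}$, so $\mathbb E e^{nW(x,y)^2/4}\le3$. The same holds for $\Delta(x)$. By Markov's inequality, with probability at least $1-\delta$,
$$(\mu\otimes\mu)[e^{nW^2/4}]+\mu[e^{n\Delta^2/4}]\le6/\delta\le\delta^{-4}.\tag{3}$$

Work on this event. Let $\mu_{h,s}$ be $\mu$ conditioned on $B(h,s)$, or the point mass at $h$ if this ball is null. We claim that
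$$(\mu_{h,s}\otimes\mu_{h',s'})[|W|]\le3\big(\kappa(h,s)+\kappa(h',s')\big).$$
If either $\kappa$ equals one, this follows from $|W|\le2$. Otherwise, Jensen's inequality and (3) bound the square of the left side by $8\kappa(h,s)^2+8\kappa(h',s')^2$. Consequently,
$$|\mu_{h,s}[\Delta]-\mu_{h',s'}[\Delta]|\le3\big(s+s'+d(h,h')\big)\big(\kappa(h,s)+\kappa(h',s')\big).\tag{4}$$

Since $\kappa(h,\cdot)$ is non-increasing,
$$|\mu_{h,2s}[\Delta]-\mu_{h,s}[\Delta]|\le18s\,\kappa(h,s)\le36\int_{s/2}^s\kappa(h,x)\,dx.$$
Summing over $s=r/2,r/4,\dots$ gives $|\Delta(h)-\mu_{h,r}[\Delta]|\le36\tau(h,r)$ for every $r>0$. Together with (4) for $s=s'=d(h,h')$, this proves the second inequality.

For the first, note that $\mu_{h,1}=\mu$. By (3) and $|\Delta|\le1$, we have $|\mu[\Delta]|\le4\kappa(h,1)\le4\tau(h,1)$. ∎

Order a pair so that $\tau(h,r)\ge\tau(h',r)$. Then $|\Delta(h)-\Delta(h')|\le90\tau(h,r)$, and
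$$|\Delta(h)+\Delta(h')|\le2|\Delta(h)|+90\tau(h,r)\le170\tau(h,1).$$
Multiplying these and using the symmetry of $c$ gives $C^\star_{n,\delta}\le15300\,\Gamma$.

### A.2 Lower bound

**Lemma A.2.** Let $U$ be a non-constant affine function of independent real variables with log-concave densities. Let $m$ be its mean and $\sigma$ its standard deviation. Then $U$ has density at most $1/\sigma$, and $\mathbb P(|U|\le|m|/400)\le1/20$.

*Proof.* Convolution preserves log-concavity, and the density bound is Lovász and Vempala (2007, Lemma 5.5(a)). It gives the second claim when $\sigma\ge|m|/10$. Otherwise Chebyshev's inequality gives it. ∎

Fix $0<\gamma<\Gamma$. We construct a problem for which (1), with $C$ a universal multiple of $\gamma$, fails with probability greater than $\delta$.

**Step 1: a measure whose atoms all have cheap partners.** Put
$$g_{h,h'}(\mu)=\big(\tau_\mu(h,1)\,\tau_\mu(h,d(h,h'))-\gamma c(h,h')\big)_+.$$
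This function is weakly continuous in $\mu$. Indeed, weak convergence implies convergence of the mass of $B(h,s)$ for all but countably many $s$, and $\kappa$ is a bounded continuous function of that mass.

As $\gamma<\Gamma$, the open sets $\{g_{h,h'}>0\}$ cover the compact space of probability measures on $\mathcal H$. Choose a finite subcover, with pairs $(h_i,h_i')$ and functions $g_i$. For a probability vector $p$, let $\mu_p$ give mass $p_i$ to $h_i$. By Brouwer's theorem, the map
$$p\mapsto\left(\frac{g_i(\mu_p)}{\sum_jg_j(\mu_p)}\right)_i$$
has a fixed point. There, $p_i>0$ implies $g_i(\mu_p)>0$. We obtain a finitely supported $\mu$ such that each atom $h$ has a partner $h^*\in\mathcal H$ with
$$\tau(h,1)\,\tau(h,d(h,h^*))>\gamma c(h,h^*).\tag{5}$$
In particular, $d(h,h^*)>0$. Merging atoms at distance zero changes no ball mass, so we may assume that $d$ is a metric on the support.

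**Step 2: the learning problem.** Apply Theorem 1.2 to the support of $\mu$. Discard the $\nu$-null points of $S$, and replace $u$ by $\min\{u,1\}$.

Let $\mathcal V_j$ be the partition of $S$ by the relation $u\le2^{-j}$. Its cells have $d$-diameter at most $2^{-j}$, and distinct cells are more than $2^{-j}/A$ apart. Choose $J$ so that $\mathcal V_J$ consists of singletons and $2^{1-J}\le d(h,h^*)$ for all $h\in S$. Let $\mathcal V$ be the disjoint union of $\mathcal V_0,\dots,\mathcal V_J$.

Set $a=1/(3A)$. Let $I_j=(2^{-j-1},2^{-j}]$ for $j<J$, and $I_J=(0,2^{-J}]$. For $v\in\mathcal V_j$ and $x\in\mathcal H$, define
$$\chi_v(x)=\int_{aI_j}\mathbb 1\{d(x,v)<s\}\,ds.$$
For $s\in aI_j$, distinct cells of $\mathcal V_j$ are more than $3s$ apart. Hence at most one indicator is nonzero, and $\sum_v\chi_v(x)\le a$. Moreover,
$$\sum_v|\chi_v(x)-\chi_v(y)|\le3d(x,y).\tag{6}$$
To see this, count for each $s$ the cells whose indicators at $x$ and $y$ differ. For $s\le d(x,y)$ there are at most two. For $s>d(x,y)$, the two points cannot be within $s$ of different cells. The count is then at most one, and it is zero unless $s$ lies between $d(x,S)$ and $d(y,S)$. Integration gives (6).

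Let $Z$ be uniform on $[-1,1]^{\mathcal V}$, and put
$$\ell(x,z)=\frac12-\frac13\sum_v\chi_v(x)z_v.$$
This problem belongs to $\mathfrak L_d$. Its gap is $\Delta(x)=\frac13\sum_v\chi_v(x)\bar Z_v$, where $\bar Z$ is the sample mean.

**Step 3: a tilted sample law for each hypothesis.** For $h\in S$, let $v_j(h)$ be its cell in $\mathcal V_j$. Define the non-decreasing sequence
$$f_{-1}=0,\qquad f_j=\min\left\{1,\sqrt{\frac1{4n}\ln\frac1{\delta\,\nu(v_j(h))}}\right\}.$$
Let $j_0$ be the least $j$ with $2^{1-j}\le d(h,h^*)$, so that $2^{2-j_0}>d(h,h^*)$. Put $\theta_{j_0}(h)=f_{j_0}/2$, and $\theta_j(h)=(f_j-f_{j-1})/2$ for $j\ne j_0$. Then
$$\frac{f_j}2\le\sum_{i\le j}\theta_i(h)\le f_j\quad\text{for all }j,\qquad\sum_{i=j_0}^j\theta_i(h)=\frac{f_j}2\quad\text{for }j\ge j_0.\tag{7}$$

Let $\mathbb P_h$ have density
$$L_h=\prod_{i=1}^n\prod_{j=0}^J\big(1+\theta_j(h)Z_{i,v_j(h)}\big)$$
with respect to the sample law $\mathbb P$. Under $\mathbb P_h$, the coordinates are independent with log-concave densities. Coordinate $v_j(h)$ has mean $\theta_j(h)/3$, and all others have mean zero. We keep $\Delta$ as the linear function of the sample from Step 2, so
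$$\mathbb E_h\Delta(x)=\frac19\sum_j\chi_{v_j(h)}(x)\,\theta_j(h).$$

We have $\chi_{v_j(h)}(h)=a|I_j|\ge a2^{-j-1}$ and $0\le\chi_{v_j(h)}(h^*)\le a|I_j|$. For $j\ge j_0$, the point $h^*$ is at distance at least $2^{-j}$ from $v_j(h)$, so $\chi_{v_j(h)}(h^*)=0$. Using $2^{-j}=\sum_{i\ge j}|I_i|$ and (7), we get
$$\mathbb E_h[\Delta(h)-\Delta(h^*)]\ge\frac a{36}\sum_{j\ge j_0}|I_j|f_j,$$
$$\mathbb E_h[\Delta(h)+\Delta(h^*)]\ge\mathbb E_h\Delta(h)\ge\frac a{36}\sum_{j\ge0}|I_j|f_j.$$

For $s\in I_j$ we have $v_j(h)\subset B(h,2s)$. Theorem 1.2 therefore gives $f_j\ge\kappa(h,2As)/3$. As $A\ge2$, for each $i\le J$,
$$\sum_{j\ge i}|I_j|f_j\ge\frac13\int_0^{2^{-i}}\kappa(h,2As)\,ds\ge\frac{\tau(h,2^{2-i})}{6A}.$$
With $b=1/(648A^2)$, the two means are thus at least $b\,\tau(h,d(h,h^*))$ and $b\,\tau(h,1)$.

Let $E$ be the event that some $h\in S$ satisfies
$$|\Delta(h)^2-\Delta(h^*)^2|>(b/400)^2\gamma\,c(h,h^*).$$
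Applying Lemma A.2 to the difference and to the sum, and then using (5), gives $\mathbb P_h(E)\ge9/10$ for every $h\in S$.

**Step 4: return to the true sample law.** Put $L=\sum_h\nu(h)L_h$. By Cauchy–Schwarz, $\mathbb P(E)\ge0.81/\mathbb EL^2$.

Let $j(h,g)$ be the last level at which $h,g\in S$ share a cell, and let $\xi(h,g)$ be the $\nu$-mass of that cell. Both points have the same value of $f_{j(h,g)}$, so (7) gives
$$\mathbb E[L_hL_g]=\prod_{j\le j(h,g)}\Big(1+\frac{\theta_j(h)\theta_j(g)}3\Big)^n\le\exp\big(nf_{j(h,g)}^2\big)\le\big(\delta\,\xi(h,g)\big)^{-1/4}.$$
For fixed $h$, the set $\{g:\xi(h,g)\le x\}$ is empty or is a cell of mass at most $x$. Hence
$$\sum_g\nu(g)\,\xi(h,g)^{-1/4}\le\int_0^1x^{-1/4}\,dx=\frac43.$$
It follows that
$$\mathbb P(E)\ge0.6075\,\delta^{1/4}>\delta,\tag{8}$$
because $\delta^{3/4}\le2^{-3/4}<0.6$. Since $c$ is symmetric, (1) fails on $E$ for $C=(b/400)^2\gamma$. Letting $\gamma\uparrow\Gamma$ completes the proof. ∎

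## B Proof of Proposition 2.3

**Upper bound.** Let $\gamma>\Gamma^\circ$. For each $h'$ there is a $\mu$ with $\tau_\mu(h,1)^2\le\gamma c(h,h')$ for all $h$. In particular, $\gamma c\ge1/(2n)$. Set
$$Y(h')=\max_h\big(\Delta(h)^2-3200\,\gamma c(h,h')\big)_+.$$
Replacing $\delta$ by $\delta e^{-x}$ increases $\tau_\mu(h,1)$ by at most $\sqrt{x/n}$. Lemma A.1 therefore gives $\mathbb P(Y(h')>3200x/n)\le\delta e^{-x}$, and so $\mathbb EY(h')\le3200\delta/n$.

By Fubini's theorem and Markov's inequality, $P[Y]\le3200/n$ with probability at least $1-\delta$. On this event, every $Q$ and every coupling $\pi$ of $Q$ and $P$ satisfy
$$Q[\Delta]^2\le Q[\Delta^2]\le3200\,\gamma\,\pi[c]+3200/n\le9600\,\gamma\,\pi[c].$$

**Lower bound.** Let $\gamma<\Gamma^\circ$, and fix $h'$ for which the inner inf-sup exceeds $\gamma$. The argument of Step 1 yields a finitely supported $\mu$ with $\tau_\mu(h,1)^2>\gamma c(h,h')$ at each atom.

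Run Steps 2–4 without partners, taking $j_0=0$ and using only $\mathbb E_h\Delta(h)\ge b\,\tau(h,1)$. With probability at least $0.6075\,\delta^{1/4}$, some $h$ satisfies
$$|\Delta(h)|>(b/400)\sqrt{\gamma c(h,h')}.$$
The processes $\Delta$ and $-\Delta$ have the same law. The inequality therefore holds without the absolute value with probability at least $0.3\,\delta^{1/4}$, which exceeds $\delta$ for $\delta\le1/5$. Take $P$ and $Q$ to be the point masses at $h'$ and $h$. ∎

## C Proof of Theorem 3.1

Both sides are homogeneous of degree two in $\psi$, so we normalize $\psi(1)=1$. Extend $\psi$ to an odd function. By concavity, $\beta(s)=\psi(s)/s$ is continuous and non-increasing on $(0,\infty)$. In particular, $|\psi|\le2$ on $[-2,2]$.

### C.1 Upper bound

Let $\mathfrak R(\mathcal F)$ be the empirical Rademacher complexity of a class, maximized over samples of size $n$. We use three standard facts.

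1. If all $f\in\mathcal F$ satisfy $|f|\le M$, then with probability $1-\eta$ the largest deviation between true and empirical means is at most $2\mathfrak R(\mathcal F)+M\sqrt{2\ln(2/\eta)/n}$.
2. Linear forms of norm at most one have $\mathfrak R\le n^{-1/2}$ on the unit ball. Indicators of half-spaces in $\mathbb R^{k+1}$ have $\mathfrak R\lesssim\sqrt{k/n}$.
3. Let $\mathcal F_1,\mathcal F_2$ be $[-1,1]$-valued classes. Suppose $F(\cdot,\cdot,z)$ is $L_1$-Lipschitz in its first argument and $L_2$-Lipschitz in its second on $[-1,1]^2$. Then the functions $F(f_1(z),f_2(z),z)$ have complexity at most $2L_1\mathfrak R(\mathcal F_1)+2L_2\mathfrak R(\mathcal F_2)$.

For the first two, see Boucheron et al. (2005). The third is the two-dimensional case of Maurer (2016).

For $s\in[t,1]$, let $\psi_s(a)=\beta(s)a$ on $[-s,s]$, and let $\psi_s=\psi$ elsewhere. Then $\psi_s$ is $\beta(s)$-Lipschitz. The remainder $e_s=\psi-\psi_s$ is supported on $[-s,s]$ and bounded by $\psi(s)$. Integrating from zero splits the loss, and hence the gap, into two parts: $\Delta=\Delta_s^{\rm sm}+\Delta_s^{\rm rem}$.

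**The smooth part.** Its loss has directional derivatives $\psi_s(\langle w,x\rangle-y)\langle u,x\rangle$, where $\|u\|\le1$. Apply the three facts with $L_1=\beta(s)\ge1$ and $L_2=M=2$. With probability at least $1-\eta$,
$$\operatorname{Lip}(\Delta_s^{\rm sm})\lesssim\frac{\beta(s)+\sqrt{\ln(2/\eta)}}{\sqrt n}.\tag{9}$$

**The size of the remainder.** The primitive of $e_s$ is $\psi(s)$-Lipschitz and bounded by $s\psi(s)\le s$. Hence, with probability at least $1-\eta$,
$$\sup|\Delta_s^{\rm rem}|\lesssim s\,\frac{\beta(s)+\sqrt{\ln(2/\eta)}}{\sqrt n}.\tag{10}$$

**The slope of the remainder at $s=t$.** We claim that, with probability at least $1-\eta$,
$$\operatorname{Lip}(\Delta_t^{\rm rem})\lesssim\frac{\beta(t)+\sqrt{\ln(2/\eta)}}{\sqrt n}.\tag{11}$$
If $k\ge n$, the deterministic bound $2\psi(t)=2\beta(t)/\sqrt n$ suffices.

Suppose $k<n$. Clipping the argument of $\psi$ and $\psi_t$ to $[-t,t]$ writes $e_t$ as a difference of two non-decreasing functions bounded by $\psi(t)$. Integrate over their level sets. This expresses $e_t(\langle w,x\rangle-y)\langle u,x\rangle$ as $4\psi(t)$ times an average of functions $\mathbb 1_H(x,y)\langle\pm u,x\rangle$, with $H$ a half-space.

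Difference quotients of the remainder loss are further averages along segments. Averaging does not increase Rademacher complexity. By facts 2 and 3, the difference quotients have complexity $\lesssim\psi(t)\sqrt{k/n}=\beta(t)/\sqrt n$. They are bounded by one, so fact 1 proves (11).

**Combining scales.** For $j\ge1$, put $s_j=\min\{s\in[t,1]:\beta(s)\le2^j\}$. Apply (9) and (10) at each $s_j$ with $\eta=2^{-j}\delta/4$, and apply (11) with $\eta=\delta/4$. The three facts also give
$$\sup|\Delta|\lesssim\sqrt{\ln(1/\delta)/n}\tag{12}$$
outside an event of probability $\delta/4$. All these bounds hold together with probability at least $1-\delta$.

Let $r=\|w-v\|\in(0,2]$, and let $\bar r$ be the nearest point to $r$ in $[t,1]$. Choose $j\ge1$ with $2^{j-1}\le\beta(\bar r)\le2^j$. If $r\ge t$, then $s_j\le r$, and we use (9) and (10). If $r<t$, then $s_j=t$, and we use (9) and (11). In both cases,
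$$|\Delta(w)-\Delta(v)|\lesssim r\beta(\bar r)\sqrt{\ln(1/\delta)/n}.$$
Finally,
$$r\beta(\bar r)\le\Theta\,\frac r{\bar r}\,\phi(\bar r)\le2\Theta\phi(r),$$
by concavity when $r\le1$ and by monotonicity when $r>1$. Multiplying by (12) proves the upper bound.

### C.2 Lower bound

Fix $r\in[t,1]$ and put $N=\lfloor r^{-2}\rfloor$. Then $1\le N\le\min\{k,n\}$ and $1/2\le r^2N\le1$.

**The data law.** Let $x_1,\dots,x_N\in\mathbb R^N\subset\mathbb R^k$ be the rows of
$$M=\tfrac12\big(I+N^{-1/2}\mathbf 1\mathbf 1^\top\big).$$
They have norm at most one. Also $\|M^{-1}\|_{\rm op}\le2$ and $\|M^{-1}\mathbf 1\|\le2$.

Choose $\lambda\in[n/(40N),\,n/(20N)]$ at distance at least $1/40$ from the integers. The left endpoint works if it is at most $1/2$, and otherwise the interval has length greater than $1/2$.

Give each point $(x_j,0)$ probability $\lambda/n$. With the remaining probability, take $X=0$ and choose $Y\in[0,1]$ so that $\rho(Y)$ is uniform on $[0,1/2]$. This is possible because $\rho(1)\ge1/2$.

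**The pair of hypotheses.** Let $n_j$ count the occurrences of $x_j$ in the sample, and put $\zeta_j=\operatorname{sign}(\lambda-n_j)$. Define
$$w_\pm=\frac r4M^{-1}(\zeta\pm\mathbf 1).$$
Then $\|w_\pm\|\le r(\sqrt N+1)/2\le1$ and $\|w_+-w_-\|\le r$. Their predictions at $x_j$ are $r(\zeta_j\pm1)/4$. Since $\rho$ is even,
$$\Delta(w_+)-\Delta(w_-)=\frac{\rho(r/2)}n\sum_j|\lambda-n_j|.\tag{13}$$
Concavity of $\psi$ gives $\rho(r/2)\ge r\psi(r)/8$.

**The difference is large.** Each $n_j$ is binomial with variance $\sigma^2\ge n/(80N)$. Fourier inversion bounds each of its point probabilities by
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2\sin^2(x/2)}\,dx\le\frac1\sigma.$$
Let $\epsilon=1/840$. If $\epsilon\sigma\le1/40$, the event $|n_j-\lambda|<\epsilon\sigma$ is empty. Otherwise its probability is at most $(2\epsilon\sigma+1)/\sigma\le42\epsilon=1/20$.

By Markov's inequality, with probability at least $9/10$, at least half of the indices satisfy $|n_j-\lambda|\ge\epsilon\sigma$. Then (13) gives
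$$\Delta(w_+)-\Delta(w_-)\gtrsim r\psi(r)\sqrt{N/n}\gtrsim\psi(r)/\sqrt n.$$

**The sum is large.** Since $\mathbb P(X\ne0)\le1/20$, at least $n/2$ inputs vanish with probability at least $9/10$. Condition on such inputs, which determine $w_\pm$. Then
$$\Delta(w_+)+\Delta(w_-)=\text{const}-\frac2n\sum_{i:X_i=0}\rho(Y_i)$$
has variance at least $1/(24n)$. By Lemma A.2 its density is at most $5\sqrt n$. Its absolute value therefore exceeds $1/(100\sqrt n)$ with conditional probability at least $9/10$.

Altogether, $|\Delta(w_+)^2-\Delta(w_-)^2|\gtrsim\psi(r)/n$ with probability at least $7/10>\delta$. Since $c(w_+,w_-)\le\phi(r)$, we get $C^\star_{n,\delta}\gtrsim\psi(r)/(n\phi(r))$. Maximizing over $r$ completes the proof. ∎

## D Proofs of Corollaries 3.2 and 3.3

**Corollary 3.2(a).** For the upper bound, take $\mu$ uniform. The inclusion $h+s(\mathcal H-h)\subset B(h,s)$ gives $\mu(B(h,s))\ge s^k$ for $s\le1$. Jensen's inequality yields $\tau(h,r)\le r\varepsilon(r)$.

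For the lower bound, fix any $\mu$ and $r\in(0,1]$. The average of $\mu(B(h,s))$ over uniform $h$ is at most $(2s)^k$. Hence some $h$ satisfies
$$4^k\mu(B(h,1/8))+(4/r)^k\mu(B(h,r/8))\le2.$$
These two balls have masses at most $2^{-k}$ and $(r/2)^k$. Thus $\tau(h,1)\ge\varepsilon(1)/16$ and $\tau(h,r/2)\ge r\varepsilon(r)/16$. Choose $h'$ with $d(h,h')=r/2$, and use $\phi(r/2)\le\phi(r)$ in Theorem 2.2. ∎

**Corollary 3.2(b).** Fix $h'$. For $j\ge1$, put $R_j=2^j/\sqrt k$. Let $\mu$ be the mixture, with weights $2^{-j}$, of the uniform laws on the convex sets $B(h',R_j)$.

Given $h$, let $j$ be least with $d(h,h')\le R_j$. The same homothety gives $\mu(B(h,s))\ge2^{-j}\min\{1,s/(2R_j)\}^k$. Therefore
$$\sqrt n\,\tau(h,1)\le\sqrt{\ln(1/\delta)}+\sqrt j+2R_j\sqrt k\lesssim\sqrt{\ln(1/\delta)}+\sqrt k\,d(h,h').$$
Apply Proposition 2.3 with $c=(kd^2+\ln(1/\delta))/n$. ∎

**Corollary 3.3.** For the upper bound, let $\mu$ be the mixture, with weights $2^{-j}$ for $j\ge1$, of the uniform laws on maximal $2^{-j}$-separated subsets of $(\mathcal H,d_0)$. These subsets have at most $2^{(j+2)k}$ points.

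Since $d\le d_0^p\le d_0$, we get $\mu(B(h,s))\ge(s/4)^{2k}$ for $s\le1$. Hence $\tau(h,1)\lesssim\varepsilon(1)$. Also $\tau(h,d(h,h'))\le d_0(h,h')^p$, so Theorem 2.2 gives the claim.

For the lower bound, let $T$ be a maximal $1/8$-separated subset of the Euclidean ball of radius $1/4$. A volume comparison gives $|T|\ge2^k$. Define
$$\mathcal H=\bigcup_{x\in T}\big(\{x\}\cup\{x+2^{-i}e_1:i\ge4\}\big).$$
This set is compact and has diameter less than one. The clusters indexed by $T$ are at $d$-distance at least $16^{-p}$ from each other.

Given $\mu$, choose a cluster of mass at most $2^{-k}$. In it, choose $h=x+2^{-i}e_1$ with $\mu(\{h\})\le e^{-n}$. The first choice gives $\tau(h,1)\ge16^{-p}\varepsilon(1)/2$.

The point $h'=x+2^{-i-1}e_1$ is a nearest neighbour of $h$. By (2), $d(h,h')=d_0(h,h')^p$, and $B(h,s)=\{h\}$ for all smaller $s$. Hence $\tau(h,d(h,h'))=d_0(h,h')^p$, and Theorem 2.2 gives the lower bound. ∎
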